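# Exact conditions for the universal consistency of purely random forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau, Devroye, and Lugosi proved that Breiman's purely random forest classifier is universally consistent when the number $k$ of cuts per tree satisfies $k\to\infty$ and $k=o(n)$. We replace this by a necessary and sufficient condition, for every dimension $d$ and every number of trees. For the averaged forest on the line, the condition is $k\to\infty$ and $k=o(n^2)$. For $d\ge2$ it is $k\to\infty$ and $k\le n^2e^{-c\sqrt{\log n}}$ for some $c>0$ and all large $n$, however ties and empty cells are treated. Between the two thresholds the forest is consistent for all densities in $L(\log L)^{d-1}$, and this integrability condition is sharp.

## 1 Introduction

A random forest (Breiman [6]) classifies a point by a vote among randomized trees. The simplest model of such a rule is the purely random forest of Breiman [5], in which each tree is obtained by cutting a randomly chosen leaf at a random place, $k$ times over. Biau, Devroye, and Lugosi [4, Theorem 3.1] showed that, with $n$ observations, this classifier is consistent for every distribution on $[0,1]^d\times\{0,1\}$ provided that $k\to\infty$ and $k/n\to0$. They prove that each tree is consistent and that voting preserves consistency.

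The requirement of $o(n)$ leaves reappears in the consistency theorems of Scornet [15] for uniform forests and of Mourtada, Gaïffas, and Scornet [13] for Mondrian forests. Under regularity assumptions, rates of convergence for purely random forests and their relatives were obtained by Arlot and Genuer [1], Hang, Liu, and Steinwart [11], and Gao and Zhou [9]. Bettinger, Portier, and Saumard [3] study the irregular shapes of the cells. Arnould, Boyer, and Scornet [2] consider deep regression forests under a uniform design and draw attention to the effect of empty cells. We know of no earlier necessary and sufficient condition for the universal consistency of the classifier in [4].

In this paper we find that condition. A tree may have almost $n^2$ leaves, the forest tolerates more cuts than its trees do, and the exact limit depends on the dimension. For example, with $k\sim n^2e^{-\sqrt{\log n}}$ the forest is universally consistent if and only if the number of trees tends to infinity. With $k\sim n^2/\log n$ the averaged forest is universally consistent on the line but not in the plane. The cause of this difference is that integrals can always be differentiated along intervals, but not along rectangles.

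In Section 2 we define the classifiers and state the main theorem. In Section 3 we describe the cell of a point by a measure of size whose distribution is the same at every point of the cube.

In Section 4 we prove a sufficient condition valid for all distributions. Section 5 gives the exact condition on the line and for densities in $L(\log L)^{d-1}$. In Section 6 we construct the counterexample that completes the main theorem for $d\ge2$.

In Section 7 it is shown that the thresholds are not an artifact of the rule for ties and empty cells. Section 8 extends the range of $k$ for the scale-invariant forest of [4, Theorem 3.2].

## 2 Purely random forests

Let $(X,Y)$ take values in $[0,1]^d\times\{0,1\}$, and let $D_n$ consist of $n$ independent copies $(X_i,Y_i)$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, and $\eta(A)=\mathbb P\{Y=1\mid X\in A\}$. The Bayes classifier is $g^*=\mathbb 1_{\{\eta\ge1/2\}}$, with error probability $L^*$. A rule $g_n$ is *consistent* if $\mathbb P\{g_n(X)\ne Y\}\to L^*$. This is equivalent to
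$$\mathbb P\{g_n(X)\ne g^*(X),\ \eta(X)\neq1/2\}\to0 .$$
It is *universally consistent* if it is consistent for every law of $(X,Y)$.

A purely random tree starts with the single leaf $[0,1]^d$. At step $i=1,\dots,k$, one of the $i$ leaves, one of the $d$ coordinates, and a position on the corresponding side of the leaf are drawn uniformly, and the leaf is cut there. These choices, denoted by $Z$, are independent of $(X,Y)$ and $D_n$. Let $A(x)$ be the final cell containing $x$. The tree votes for the majority label in $A(x)$. As in [4], it votes 1 in case of a tie, and in particular when the cell is empty.

The *forest* with $m$ independent trees outputs 1 if at least half of the trees vote 1, and 0 otherwise. The value $m=\infty$ stands for the averaged classifier, which outputs 1 when $\mathbb P_Z\{\text{the tree votes }1\}\ge1/2$. Here $\mathbb P_Z$ is probability with respect to $Z$ alone. Both $k=k_n$ and $m=m_n\in\{1,2,\dots,\infty\}$ are deterministic. For $k\ge2$, put
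$$s=\sqrt{2\log k},\qquad t=\frac{\log(n^2/k)}{s},$$
and consider the following conditions as $n\to\infty$:

**(A)** $k\to\infty$ and $t\cdot\min(\sqrt m,s)\to\infty$.

**(B)** $\liminf t>0$.

**Theorem 2.1** *For $d=1$, the purely random forest is universally consistent if and only if (A) holds. For $d\ge2$, it is universally consistent if and only if (A) and (B) both hold.*

For $m=\infty$, and indeed whenever $m\ge\log n$, condition (A) says that $k\to\infty$ and $k/n^2\to0$. Condition (B) says that $k\le n^2e^{-c\sqrt{\log n}}$ for some $c>0$ and all large $n$. For bounded $m$, the criterion in every dimension is $k\to\infty$ and $t\to\infty$. This is already much weaker than the assumption of [4].

The theorem is the combination of Theorems 4.1, 5.1, and 6.1 below. We first record three elementary bounds.

Say that a tree *fails* at $x$ if the label $g^*(x)$ does not have a strict majority in $A(x)$, and let $p=p(x,D_n)=\mathbb P_Z\{\text{the tree fails at }x\}$. The forest can differ from $g^*(x)$ only if at least half of its trees fail. Hence, if $p<1/2$, Chebyshev's inequality gives
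$$\mathbb P\{\text{the forest differs from }g^*(x)\mid D_n\}\le\frac{p}{m(1/2-p)^2}, \tag{1}$$
where the bound is zero for $m=\infty$.

For a fixed box $A$, the sum $\sum_i(2Y_i-1)\mathbb 1_{\{X_i\in A\}}$ has mean $n\mu(A)(2\eta(A)-1)$ and variance at most $n\mu(A)$. Therefore
$$\mathbb P\{\text{the more likely label on }A\text{ has no strict majority in }A\}\le\frac1{n\mu(A)(2\eta(A)-1)^2}. \tag{2}$$

Finally, suppose that, given the data, each tree votes 1 with probability $q$. If $q\ge1/2$, the forest outputs 1 with probability at least $1/2$. If $m<\infty$ and $q\ge q_0$ for some $q_0\in(0,1/2]$, then
$$\mathbb P\{\text{the forest outputs }1\mid D_n\}\ge\tfrac14\big(4q_0(1-q_0)\big)^m. \tag{3}$$
By monotonicity it is enough to check this for $q=q_0$. The event has probability at least $1/2$ for fair votes, and the likelihood ratio of fair votes to Bernoulli$(q_0)$ votes has second moment $(4q_0(1-q_0))^{-m}$. So (3) follows from the Cauchy–Schwarz inequality.

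## 3 The cell of a point

Let $w_1,\dots,w_d$ be the side lengths of $A(x)$, and set $\operatorname{diam}A(x)=\max_jw_j$. Lebesgue measure is denoted by $|\cdot|$, and $\lambda$ is the probability measure on the cube with density $\prod_j\big(\pi\sqrt{x_j(1-x_j)}\big)^{-1}$. The letter $C$ denotes constants that depend only on $d$.

If the $j$-th side of $A(x)$ has endpoints $a<b$, define
$$V_j=\left(\frac{x_j-a}{x_j}\cdot\frac{b-x_j}{1-x_j}\right)^{1/2},\qquad V=V(x,Z)=\prod_{j=1}^dV_j,$$
with $0/0=1$. The representation of the depth of a cell by independent Bernoulli variables, used below, is familiar from random search trees (Devroye [7]).

**Proposition 3.1** *Let $J_1,\dots,J_k,U_1,\dots,U_k$ be independent, with $U_i$ uniform on $[0,1]$, $\mathbb P\{J_i=j\}=1/(id)$ for $1\le j\le d$, and $J_i=0$ otherwise. For every $x\in[0,1]^d$:*

*(i) $(V_j)_{j\le d}$ is distributed as $\big(\prod_{i:J_i=j}\sqrt{U_i}\big)_{j\le d}$;*

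*(ii) $V\le\pi^d\lambda(A(x))$ and $w_j\ge2\sqrt{x_j(1-x_j)}\,V_j$;*

*(iii) $\mathbb E[w_j/V_j]\le2$.*

*Moreover, if $X$ is uniform on the cube, then $|A(X)|$ has the same law as $V$.*

PROOF. At step $i$, the cell of $x$ is cut along coordinate $j$ with probability $1/(id)$, whatever the past. Let $y=x_j-a$ and $z=b-x_j$ for the current cell. The cut multiplies $y$ by a uniform variable with probability $y/(y+z)$, and otherwise it multiplies $z$ by a uniform variable. In both cases $V_j^2$ is multiplied by a uniform variable independent of the past. This proves (i).

The one-dimensional factor of $\lambda$ gives $[a,b]$ mass at least $(b-a)/(\pi\sqrt{b(1-a)})$. This is at least $V_j/\pi$, because $(b-a)/b\ge y/x_j$ and $(b-a)/(1-a)\ge z/(1-x_j)$. The second inequality in (ii) is $y+z\ge2\sqrt{yz}$.

If $x_j\in\{0,1\}$, then $w_j=V_j^2$ and (iii) is clear. Otherwise let $\rho=(y+z)/\sqrt{yz}\ge2$. Since $\mathbb EU_1^{1/2}=2/3$ and $\mathbb EU_1^{-1/2}=2$, the expected value of $\rho$ after a cut along coordinate $j$ is
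$$\frac{\frac23(y^2+z^2)+4yz}{(y+z)\sqrt{yz}}=\frac23\rho+\frac8{3\rho}\le\frac23\rho+\frac43 .$$
Thus $W=w_j/V_j=\sqrt{x_j(1-x_j)}\,\rho$ starts at 1 and has conditional mean at most $\frac23W+\frac23$ after each such cut. Induction gives (iii).

If $X$ is uniform, it is uniform in its current cell, given that cell and the cuts made so far. Each cut of this cell therefore multiplies its volume by an independent factor with density $2u$ on $[0,1]$. This is the density of $\sqrt{U_1}$. $\square$

Write $F(u)=\mathbb P\{V\le u\}$, which does not depend on $x$, and $F_x(u)=\mathbb P\{|A(x)|\le u\}$. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.2** *For all $k\ge2$, $x\in[0,1]^d$, and $a,u,\rho>0$,*
$$\left|F(a/n)-\Phi\Big(-t+\frac{2\log a}{s}\Big)\right|\le\frac Cs, \tag{4}$$
$$\mathbb E\min(V/u,\,u/V)\le\frac Cs, \tag{5}$$
$$\mathbb P\{\operatorname{diam}A(x)>\rho\}\le C\rho^{-1/2}k^{-1/(6d)}, \tag{6}$$
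$$\int_{[0,1]^d}\left(|F_x(u)-F(u)|+\mathbb E\Big[\frac{|A(x)|}{u}\mathbb 1_{\{|A(x)|\le u\}}\Big]\right)dx\le\frac Cs. \tag{7}$$
*Furthermore, let $\tau=(\log k)/(2d)$. As $k\to\infty$, the vector $\big((\log(1/w_j)-\tau)/\sqrt\tau\big)_{j\le d}$ converges in law to a standard normal vector, uniformly over $x\in[1/s,1-1/s]^d$.*

PROOF. By Proposition 3.1(i), $-\log V$ is a sum of $k$ independent terms. The $i$-th has mean $1/(2i)$, variance $1/(2i)-1/(4i^2)$, and third absolute central moment $O(1/i)$. The mean and the variance of the sum are thus both $\frac12\log k+O(1)$, and the Berry–Esseen theorem gives (4).

By (4), $\log V$ falls in any interval of length one with probability at most $C/s$. Summing over the intervals $\log u+[i,i+1)$, $i\in\mathbb Z$, gives (5).

Next, $\mathbb EV_j=\prod_{i\le k}(1-1/(3di))\le k^{-1/(3d)}$. By Proposition 3.1(iii) and the Cauchy–Schwarz inequality, $\mathbb E\sqrt{w_j}\le(2\,\mathbb EV_j)^{1/2}$. Markov's inequality gives (6).

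For (7), let $a(x)=\prod_j(4x_j(1-x_j))^{-1/2}\ge1$. Since $|A(x)|\ge V/a(x)$, (4) yields
$$F_x(u)-F(u)\le F(a(x)u)-F(u)\le C(1+\log a(x))/s .$$
As $\log a(x)$ is integrable, the positive part of $F_x(u)-F(u)$ has integral at most $C/s$. The negative part has the same integral, because $\int F_x(u)\,dx=F(u)$ by the last assertion of Proposition 3.1. That assertion and (5) also bound the second term in (7).

Each $-\log V_j$ has mean and variance $\tau+O(1)$, and their covariances are $O(1)$. Lyapunov's theorem, applied to linear combinations, gives the normal limit with $V_j$ in place of $w_j$. For $x$ in the stated range and $k$ large, Proposition 3.1(ii) and (iii) show that $|\log(w_j/V_j)|\le\log s=o(\sqrt\tau)$ with probability at least $1-2/s$. $\square$

A typical cell thus has size about $k^{-1/2}$, and it is smaller than $1/n$ in a proportion of about $\Phi(-t)$ of the trees. The question is whether the remaining trees can outvote these.

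## 4 Consistency for all distributions

**Theorem 4.1** *In every dimension, (A) and (B) imply that the forest is universally consistent.*

PROOF. We first show that $k\to\infty$ implies
$$p(X,D_n)\le\Phi(-t)+o_{\mathbb P}(1)\quad\text{on }\{\eta(X)\ne1/2\}. \tag{8}$$
For every $x$, (4) gives $\mathbb P_Z\{nV\le s\}=\Phi(-t)+o(1)$. By Markov's inequality it is therefore enough to prove that, for every $\varepsilon>0$,
$$\mathbb P\{|2\eta(X)-1|\ge2\varepsilon,\ nV(X,Z)>s,\ \text{the tree fails at }X\}\to0 .$$
By (2), this probability is at most
$$\mathbb P\{|\eta(A(X))-\eta(X)|>\varepsilon/2\}+\frac1{s\varepsilon^2}\,\mathbb E\left[\frac{V(X,Z)}{\mu(A(X))}\right].$$

The first term tends to zero by the usual argument for partitioning rules (Devroye, Györfi, and Lugosi [8, Chapter 6]). Namely, averaging over cells is a contraction in $L^1(\mu)$, continuous functions are dense in $L^1(\mu)$, and $\operatorname{diam}A(X)\to0$ in probability by (6).

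For the second term, fix $Z$ and sum over the cells. By Proposition 3.1(ii),
$$\int\frac{V(x,Z)}{\mu(A(x))}\,\mu(dx)\le\pi^d\sum_A\lambda(A)=\pi^d .$$
This bound does not involve the number of cells, and (8) follows.

By passing to subsequences, we may assume that $t$ has a limit in $(0,\infty]$. If the limit is infinite, then $p\to0$ in probability on $\{\eta(X)\ne1/2\}$. If it is finite, then $m\to\infty$ by (A), and (8) keeps $p$ below a constant smaller than $1/2$ on that event, with probability tending to one. In both cases (1) proves consistency. $\square$

## 5 The line, and densities in $L(\log L)^{d-1}$

When $t\to0$, the vote is nearly tied and (8) is too crude. We need an error term of order $1/s$, and we obtain it from two classical differentiation theorems.

On the line, let $\mu$ and $\nu$ be any finite Borel measures. For $\mu$-almost every $x$, as the open interval $A\ni x$ shrinks to $x$, the ratio $\nu(A)/\mu(A)$ tends to a finite limit. This limit is the density at $x$ of the part of $\nu$ that is absolutely continuous with respect to $\mu$. The intervals need not be centered, since any finite family of intervals has a subfamily with the same union that covers no point more than twice.

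In dimension $d$, suppose that $f\ge0$ is integrable on the cube and
$$\int f(\log^+f)^{d-1}<\infty. \tag{9}$$
The theorem of Jessen, Marcinkiewicz, and Zygmund [12] states that, for almost every $x$, $|A|^{-1}\int_Af\to f(x)$ as the diameter of the axis-parallel box $A\ni x$ tends to zero.

**Theorem 5.1** *Assume (A). Then the forest is consistent for every distribution if $d=1$, and whenever $X$ has a density satisfying (9) if $d\ge2$. Conversely, if (A) fails, then in every dimension the forest is inconsistent for some distribution with a bounded density and $L^*=0$.*

PROOF. *Sufficiency.* For $\mu$-almost every $x$,
$$\eta(A)\to\eta(x)\quad\text{and}\quad\liminf\mu(A)/\lambda(A)>0$$
as $A$ shrinks to $x$. For $d=1$, apply the first theorem above to $\nu=\eta\mu$ and $\nu=\lambda$. (Almost surely no cut falls on $x$ or on an atom of $\mu$, so cells may be treated as open intervals.) For $d\ge2$, apply the second theorem to $f$ and $\eta f$, and note that the density of $\lambda$ is continuous inside the cube.

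Fix such an $x$ with $|2\eta(x)-1|=2\varepsilon>0$. By Proposition 3.1(ii), there are $c,\rho>0$ with the following property. Whenever $\operatorname{diam}A(x)\le\rho$, we have $\mu(A(x))\ge cV$, and $2\eta(A(x))-1$ has the sign of $2\eta(x)-1$ and modulus at least $\varepsilon$. By (2), (5), and (6),
$$\mathbb P\{nV>1,\ \text{the tree fails at }x\}\le\mathbb P\{\operatorname{diam}A(x)>\rho\}+\frac1{c\varepsilon^2}\mathbb E\left[\frac{\mathbb 1_{\{nV>1\}}}{nV}\right]=O(1/s).$$
Together with (4) and Markov's inequality, this gives
$$p(x,D_n)\le\Phi(-t)+O_{\mathbb P}(1/s).$$

Along a subsequence on which $t\to\infty$, we get $p\to0$ in probability. Along a subsequence on which $t$ is bounded, (A) gives $ts\to\infty$ and $mt^2\to\infty$. The first of these implies that $1/2-p\ge c't$ with probability tending to one, for some $c'>0$. In both cases the bound (1) tends to zero in probability. Dominated convergence in $x$ proves consistency.

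*Necessity of $k\to\infty$.* Suppose that $k$ is constant along a subsequence. Choose $\rho>0$ with $\mathbb P\{U_1\cdots U_k>3\rho\}>1/2$. Let $X$ be uniform, and let $\eta(x)=\mathbb 1_{\{x_1>\rho\}}$.

If $x_1\le\rho$, then with probability greater than $1/2$ the first side of $A(x)$ contains $[0,3\rho]$. Such a cell has positive volume and $\eta(A(x))\ge2/3$, so it has a strict majority of ones with probability tending to one. Hence, with probability tending to one, more than half of the trees, in $\mathbb P_Z$-measure, have a strict majority of ones at $x$. The error probability is at least $\rho/2-o(1)$ along the subsequence.

*Necessity of the rest of (A).* Suppose that $k\to\infty$ and that $t\min(\sqrt m,s)\le K$ along a subsequence, where $K>0$. Then $t\le K/\sqrt m+K/s$. Let $Y\equiv0$, and let $X$ have density $\delta\in(0,1)$ on $\{x_1\le1/2\}$ and $2-\delta$ elsewhere. A tree votes 1 exactly when its cell is empty. Let $q(x,D_n)$ be the $\mathbb P_Z$-probability of this event.

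Put $u=1/(\delta n)$ and $G=\{x:x_1\le1/4\}$. If $x\in G$ and $\operatorname{diam}A(x)\le1/4$, the cell is occupied with probability at most $|A(x)|/u$. Counting only cells of volume at most $u$, we obtain from (6) and (7) that
$$\int_G\mathbb E\big(F(u)-q(x,D_n)\big)_+\,dx\le\frac{C_1}s,$$
where $C_1$ depends only on $d$. On the other hand, (4) gives
$$F(u)\ge\Phi\left(-\frac K{\sqrt m}+\frac{2\log(1/\delta)-K}{s}\right)-\frac Cs .$$
Set $q_0=\Phi(-K/\sqrt m)$. Since $\Phi'$ is bounded away from zero on $[-K,1]$, we can fix $\delta$ so small that $F(u)\ge q_0+8C_1/s$ for all large $n$ in the subsequence. Markov's inequality then shows that
$$\int_G\mathbb P\{q(x,D_n)\ge q_0\}\,dx\ge\frac14-\frac18=\frac18 .$$

On the event $q\ge q_0$, the averaged forest errs. For finite $m$, use (3) and the bound $4\Phi(y)\Phi(-y)\ge e^{-c_Ky^2}$, valid on $[0,K]$ for some constant $c_K$. They show that the forest errs with conditional probability at least $e^{-c_KK^2}/4$. The error probability is thus at least $\delta e^{-c_KK^2}/32$ infinitely often. $\square$

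## 6 Inconsistency in higher dimensions

For $d\ge2$, a construction of Bohr, used by Saks [14] and presented in de Guzmán [10], shows that a very small mass can dominate some box around each point of a large set. One bad box per point does not affect a forest. We need a proportion of bad cells that stays positive as $k\to\infty$. To get it, we carry out Bohr's construction on a few binary digits, spaced as widely as the fluctuations of $\log w_j$. The configuration is then spread over the cube by the standard device of random covering.

**Proposition 6.1** *Let $d\ge2$, let $r\ge1$ be an integer, and set $h_r=2^{(d-1)r+d+1}$. There is a $\kappa_r>0$ such that, for all large $k$, there are Borel sets $S=S_{r,k}$ and $H=H_{r,k}$ in the cube with the following properties:*

*(i) $h_r|S|\le C_2r^{1-d}$, where $C_2$ depends only on $d$;*

*(ii) for each fixed dyadic cube $Q$, $|H\cap Q|\ge|Q|/2$ when $k$ is large enough;*

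*(iii) for every $x\in H$, with probability at least $\kappa_r$,*
$$|A(x)|\ge k^{-1/2}e^{s/2}\quad\text{and}\quad h_r|A(x)\cap S|\ge2|A(x)|. \tag{10}$$

PROOF. A *word* is a $d$-tuple of binary strings of length $r$. Call two words *close* if there are integers $a_1,\dots,a_d\ge0$ with sum $r$ such that, for each $j$, their $j$-th strings agree in the first $a_j$ places.

Fix a word and a vector $(a_j)$ with sum $r$. The longest common prefixes of this word and a uniform random word have lengths exactly $a_1,\dots,a_d$ with probability at least $2^{-r-d}$. These events are disjoint for different vectors, so the two words are close with probability at least
$$\gamma_r=\binom{r+d-1}{d-1}2^{-r-d}.$$
If we draw $\lceil1/\gamma_r\rceil$ independent words, the expected proportion of words close to at least one of them is at least $1-1/e$. Hence there is a set $\mathcal C$ of at most $2/\gamma_r$ words that achieves this proportion.

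With $\tau$ as in Proposition 3.2, put
$$\alpha=\frac{\tau}{\log2},\qquad\beta=\frac{\sqrt\tau}{\log2},\qquad\ell_i=\lfloor\alpha-(r+2-i)\beta\rfloor\quad(0\le i\le r+1).$$
For large $k$, the $\ell_i$ are positive and increasing. The word of a point of the cube consists of the binary digits in positions $\ell_1,\dots,\ell_r$ of each of its coordinates. Let $S$ be the set of points whose word belongs to $\mathcal C$. Then
$$h_r|S|\le\frac{h_r2^{1-dr}}{\gamma_r}=2^{2d+2}\binom{r+d-1}{d-1}^{-1},$$
which proves (i).

Let $H$ be the set of points $x$ whose word is close to a member of $\mathcal C$ and which satisfy
$$x\in[1/s,1-1/s]^d,\qquad\operatorname{dist}(x_j,2^{-\ell_i}\mathbb Z)\ge2^{-\ell_i-\beta/3}\quad(1\le j\le d,\ 0\le i\le r).$$
The displayed restrictions remove a set whose measure tends to zero. For large $k$, the word of a uniform point of a fixed dyadic cube is uniform. Since $1-1/e>1/2$, (ii) follows.

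Now let $x\in H$. Choose a word in $\mathcal C$ close to the word of $x$, and let $(a_j)$ be the corresponding vector. Consider the event
$$\ell_{a_j}+\beta/3<\log_2(1/w_j)<\ell_{a_j}+2\beta/3\qquad(1\le j\le d). \tag{11}$$
By Proposition 3.2, its probability tends, uniformly in $x$, to a positive number depending only on $r$ and $(a_j)$. There are finitely many such vectors, so the probability is at least some $\kappa_r>0$ for all large $k$. It remains to show that (11) implies (10).

On the event (11), the $j$-th side of $A(x)$ lies inside the dyadic interval of length $2^{-\ell_{a_j}}$ containing $x_j$. So all its points have the first $a_j$ selected digits prescribed by the chosen word. Also, $w_j\ge8\cdot2^{-\ell_{a_j+1}}$ for large $k$. At least half of the side is therefore covered by dyadic intervals of length $2\cdot2^{-\ell_{a_j+1}}$ contained in it. On each of these intervals, the remaining $r-a_j$ selected digits are uniformly distributed. Consequently,
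$$|A(x)\cap S|\ge\prod_{j=1}^d2^{-1-(r-a_j)}w_j=\frac{2|A(x)|}{h_r}.$$
Finally, $w_j\ge2^{-\ell_{r+1}}\ge e^{-\tau+\sqrt\tau}$ for every $j$, so $|A(x)|\ge k^{-1/2}e^{\sqrt d\,s/2}$. $\square$

If (A) holds, then $t>0$ eventually, and so (B) can fail only if $t\to0$ along a subsequence. The next theorem therefore completes the proof of Theorem 2.1. It also shows that condition (9) is sharp.

**Theorem 6.1** *Let $d\ge2$ and $k\to\infty$, and suppose that $t\to0$ along a subsequence. Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Psi(u)=o(u(\log u)^{d-1})$ as $u\to\infty$. Then there is a distribution with $L^*=0$ and a density $f$ satisfying $\int\Psi(f)<\infty$ for which, whatever the sequence $m$, the error probability of the forest has upper limit at least $1/10$.*

PROOF. Since $\Psi(h_r)/h_r=o(r^{d-1})$, there is an infinite set $\mathcal R$ of positive integers such that
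$$\sum_{r\in\mathcal R}C_2r^{1-d}\le\frac14,\qquad\sum_{r\in\mathcal R}r^{1-d}\,\frac{\Psi(h_r)}{h_r}<\infty .$$
For $r\in\mathcal R$, choose increasing sample sizes $n_r$ from the subsequence. Take them so large that Proposition 6.1 applies at $k=k_{n_r}$, giving sets $S_r$ and $H_r$ with $|H_r|\ge1/2$, and that
$$(|t|+1/s)/\kappa_r\to0\qquad(n=n_r,\ r\to\infty). \tag{12}$$
Define
$$S=\bigcup_{r\in\mathcal R}S_r,\qquad f=c\max\Big(1,\sup_{r\in\mathcal R}h_r\mathbb 1_{S_r}\Big),\qquad Y=\mathbb 1_{\{X\in S\}},$$
where $c$ makes $f$ a density. By Proposition 6.1(i), $4/5\le c\le1$, $|S|\le1/4$, and
$$\int\Psi(f)\le\Psi(1)+\sum_{r\in\mathcal R}\Psi(h_r)|S_r|<\infty .$$

Let $n=n_r$ with $r$ large. Call a cell *small* if $n|A|\le1$, and *heavy* if it satisfies (10) with the set $S_r$. A heavy cell has $n|A|\ge e^{(1+t)s/2}\ge e^{s/4}$, so no cell is both.

A small cell votes 0 only if it contains an observation labeled 0, which has probability at most $n|A|$. In a heavy cell, label 0 has mass at most $c|A|$ and label 1 has mass at least $2c|A|$. By (2), such a cell votes 0 with probability at most $9e^{-s/4}$.

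Let $q(x,D_n)$ be the $\mathbb P_Z$-probability of a vote for 1. For $x\in H_r$,
$$q(x,D_n)\ge F_x(1/n)+\kappa_r-\mathbb P_Z\{A(x)\text{ is small or heavy, and votes }0\}.$$
The preceding bounds and (7) give
$$\int_{H_r}\mathbb E\big(F(1/n)+\kappa_r-q(x,D_n)\big)_+\,dx\le\frac Cs .$$
By (4) and (12), $F(1/n)\ge1/2-\kappa_r/2$ for large $r$. Therefore
$$\int_{H_r}\mathbb P\{q(x,D_n)<1/2\}\,dx\le\frac{2C}{s\kappa_r}\to0 .$$
The set $H_r\setminus S$ has measure at least $1/4$, and on it the correct label is 0 and $f\ge4/5$. When $q\ge1/2$, the forest outputs 1 with probability at least $1/2$. The error probability at $n_r$ is thus at least $\frac45\cdot\frac14\cdot\frac12-o(1)$. $\square$

## 7 Ties and empty cells

The counterexamples with large $k$ above use the fact that an empty cell votes 1. One could instead let such a cell abstain, toss a coin, or inherit the vote of an ancestor. To cover all these rules, call a classifier a *variant* of the forest if it outputs $y$ whenever more than half of the trees have a strict majority for $y$ in the cell of $x$. For $m=\infty$, "more than half" refers to $\mathbb P_Z$.

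Our sufficiency proofs count every tie as a failure, so they apply to all variants. The example showing that $k\to\infty$ is necessary uses strict majorities and also applies to them. The next result shows that no variant can do much better.

**Theorem 7.1** *Let $k\to\infty$. Suppose that $k/n^2$ is unbounded, or that $d\ge2$ and (B) fails. Then there is a distribution for which no variant of the forest is consistent, whatever the sequence $m$.*

Thus, for $d\ge2$, all variants of the averaged forest obey the criterion of Theorem 2.1. For $d=1$, a variant can at most relax $k=o(n^2)$ to $k=O(n^2)$.

PROOF. Along a subsequence, either (a) $ts\to-\infty$, or (b) $d\ge2$ and $t\to0$. We make the small cells around $x$ share one wrongly labeled observation. Baire's theorem will provide a single distribution for which this happens at infinitely many sample sizes.

Let $\theta=1/1000$. To a pair $(\mu_0,\mu_1)$ of probability measures on the cube, associate the following law. With probability $1-\theta$ we draw a *background* observation, for which $X\sim\mu_0$ and $Y$ is an independent Bernoulli$(1/3)$ variable. Otherwise $X\sim\mu_1$ and $Y=1$. Under weak convergence, the pairs form a compact metrizable space. Define
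$$q(x,D_n)=\mathbb P_Z\{A(x)\text{ has a strict majority of ones}\},\qquad e_n(\mu_0,\mu_1)=\mathbb P\{q(X',D_n)>1/2\},$$
where $X'\sim\mu_0$ is independent of $D_n$.

Almost surely no cut passes through a given finite set of points, so $q$ is continuous in $(x,D_n)$ by dominated convergence. By the portmanteau theorem, $e_n$ is lower semicontinuous. Hence the sets $O_N=\bigcup_{n\ge N}\{e_n>1/20\}$ are open.

Suppose that they are dense. By Baire's theorem, some pair satisfies $e_n>1/20$ for infinitely many $n$. A binomial $(m,q)$ variable with $q>1/2$ exceeds $m/2$ with probability at least $1/4$. So for these $n$, every variant outputs 1 at $X'$ with probability at least $1/80$. Its error probability then exceeds that of the constant classifier 0 by at least $(1-\theta)/240-\theta>0$, and it is not consistent.

It remains to prove density. Any nonempty open set contains a pair $(\mu_0,\mu_1)$ in which $\mu_0$ has a density that is constant on the dyadic cubes of some generation. Let $B\ge1$ bound this density. For $n$ in the subsequence, let $\mu_0'$ be the empirical measure of independent points $\xi_1,\dots,\xi_n$ drawn from $\mu_0$.

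In case (a), put $\mu_1'=\mu_1$, $H=[0,1]^d$, and $\kappa=0$, and call no cell heavy. In case (b), take $S$, $H$, and $\kappa=\kappa_r$ from Proposition 6.1, call a cell heavy if it satisfies (10), and put
$$\mu_1'(dx)=(1-\gamma)\mu_1(dx)+\frac B\theta h_r\mathbb 1_S(x)\,dx,\qquad\gamma=\frac B\theta h_r|S|\le\frac{BC_2}{\theta}r^{1-d}.$$
Fix $r$ so large that $\gamma<1$ and $\mu_1'$ is as close to $\mu_1$ as required, uniformly in $k$.

In both cases, $(\mu_0',\mu_1')$ lies in the given open set with probability tending to one, and $\mu_0(H)\ge1/2$ for large $n$. It is therefore enough to show that $\liminf\mathbb E\,e_n(\mu_0',\mu_1')>1/20$ along the subsequence.

By symmetry, we may take $X'=\xi_1$. Each background observation selects one of the indices $1,\dots,n$ uniformly. Let $E$ be the event that exactly one observation selects index 1 and that its label is 1. This event is independent of $\xi_1$, and
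$$\mathbb P\{E\}\to(1-\theta)e^{-(1-\theta)}/3>0.12 .$$

Condition on $\xi_1=x$ and on $A=A(x)$. Let $N_0$ count the background observations in $A$ with index other than 1, and let $N_1$ count the non-background observations in $A$. On $E$, the inequality $N_0\le N_1$ forces a strict majority of ones.

Given $K=\#\{i\ge2:\xi_i\in A\}$, the variable $N_0$ is binomial $(n,(1-\theta)K/n)$. Since $K$ is binomial $(n-1,\mu_0(A))$, we have $\mathbb EN_0\le nB|A|$ and $\operatorname{Var}N_0\le2nB|A|$. For a cell with $n|A|\le1$, we use the bound $\mathbb P\{N_0>N_1\}\le nB|A|$. For a heavy cell, $N_1$ is binomial with mean at least $2nB|A|$. Comparing both counts with $\frac32nB|A|$, Chebyshev's inequality gives
$$\mathbb P\{N_0>N_1\}\le\frac{16}{nB|A|}\le16e^{-s/4}.$$

Let $q'=\mathbb P_Z\{N_0\le N_1\}$, so that $q(\xi_1,D_n)\ge q'$ on $E$. These bounds and (7) give, as in the proof of Theorem 6.1,
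$$\mathbb E\Big[\mathbb 1_{\{\xi_1\in H\}}\big(F(1/n)+\kappa-q'\big)_+\Big]=O(1/s).$$
In both cases (a) and (b), (4) shows that $s\,(F(1/n)+\kappa-1/2)\to\infty$. Hence $\mathbb P\{\xi_1\in H,\ q'\le1/2\}\to0$, and
$$\mathbb E\,e_n(\mu_0',\mu_1')\ge\mathbb P\{E\}\,\mu_0(H)-o(1)\ge0.06-o(1).\qquad\square$$

## 8 Scale-invariant forests

The scale-invariant forest of [4] chooses leaves and coordinates as before, but cuts by rank. If the chosen leaf holds $N$ of the points $X,X_1,\dots,X_n$, an integer $I$ is drawn uniformly from $\{0,\dots,N\}$. The $I$ points that are lowest in the chosen coordinate go to one child and the others to the second. Theorem 3.2 of [4] gives consistency for $k\to\infty$ and $k=o(n)$. Here too, almost $n^2$ cuts are allowed.

**Theorem 8.1** *Let $k\to\infty$. If $t\to\infty$, then for any sequence $m$ the scale-invariant forest is consistent whenever $X$ has non-atomic marginals in $\mathbb R^d$. If $m$ is bounded, the condition $t\to\infty$ is also necessary for this conclusion.*

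PROOF. After strictly increasing changes of the coordinates, we may assume that $X\in[0,1]^d$. Given the unordered set of $n+1$ points and the tree, $X$ is uniform among these points. If its cell holds $M$ training points, a cut therefore leaves $i$ of them with probability
$$\frac{2(i+1)}{(M+1)(M+2)},\qquad0\le i\le M .$$
This is the law of a binomial $(M,\sqrt{U_1})$ variable. Hence the final count $M$ is distributed as a binomial $(n,V)$ variable. If $t\to\infty$, then $M\to\infty$ in probability by (4).

We next use a spacing argument similar to that of [4]. When a cell with $N$ points, including $X$, is cut along a coordinate, the $j$-th gap between its points in that coordinate stays in the cell of $X$ with probability
$$\frac{\sum_{I>j}I+\sum_{I<j}(N-I)}{N(N+1)}=\frac12+\frac{j(N-j)}{N(N+1)}\le\frac34 .$$
So in each coordinate, the expected range of the points in the final cell is at most $\prod_{i\le k}(1-1/(4di))$, which tends to zero.

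For $\varphi\ge0$, exchangeability gives
$$\mathbb E\Big[\frac{\mathbb 1_{\{M>0\}}}M\sum_{i:X_i\in A(X)}\varphi(X_i)\Big]=\mathbb E\big[\mathbb 1_{\{M>0\}}\varphi(X)\big]\le\mathbb E\varphi(X).$$
Apply this to $\varphi=|\eta-\tilde\eta|$, where $\tilde\eta$ is continuous and close to $\eta$ in $L^1(\mu)$. Since the ranges shrink, the average of the $\eta(X_i)$ in the cell tends to $\eta(X)$ in probability. So does the average of the labels, whose conditional variance is at most $1/M$. Thus $p\to0$ in probability on $\{\eta(X)\ne1/2\}$, and (1) proves consistency.

For the converse, let $Y\equiv0$. By Jensen's inequality, all $m$ cells are empty with probability at least $\mathbb P\{M=0\}^m$, and $\mathbb P\{M=0\}\ge F(1/(2n))/2$. By (4), this is bounded away from zero along any subsequence on which $t$ is bounded above. $\square$

**Remark.** We have not determined the exact condition for the scale-invariant forest with an unbounded number of trees. This would require the law of $M$ given the data, whereas the proof above uses only its unconditional law.
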